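\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\prbatl}{\ensuremath{\mathsf{PRB\text{-}ATL}}}
\newcommand{\team}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\need}{\mathit{need}}
\newcommand{\base}{\mathit{base}}
\newcommand{\val}{\mathit{val}}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Nat}{\mathbb N}
\DeclareMathOperator*{\opt}{opt}

\title{Ruler-and-compass budgets in one-resource markets\\
with linear shortage prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Priced Resource-Bounded Alternating-time Temporal Logic (\prbatl), agents
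buy resources from a shared market of bounded capacity, at prices that depend
on what is left. We ask how the money needed for a task grows with the
capacity $M$. We consider one resource, one agent with a finite budget, and
\emph{until} tasks without nested team operators. The price at each location
is given by a polynomial in the shortage and in $M$, with non-negative rational
coefficients and degree at most $d$, where $d\ge1$. We prove that, on each
residue class of a computable modulus, the least endowment is either eventually
infinite or equal to $\gamma M^{d+1}+O(M^d)$, for a computable algebraic number
$\gamma$. For every $d$ we determine which constants occur. With linear prices
they are exactly the non-negative numbers constructible by ruler and compass;
with quadratic prices, exactly the non-negative origami numbers. In contrast,
it is undecidable whether a budget $\beta M^2$ suffices for some $M$, already
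with two agents, linear prices, and no production of resources.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic~\cite{AHK02} describes what a team of agents
can enforce, and several of its extensions restrict the team to a bounded
supply of resources~\cite{ALNR10,BF10}. The logic \prbatl\ of Della Monica,
Napoli and Parente~\cite{DNP11,DNP13} places that supply in a market. All the
agents draw from one pool, the pool never exceeds its initial size, and the
price of a unit changes with the current availability. Model checking is
EXPTIME-complete~\cite{DNP13}. That paper also shows by an example that
enlarging the market can turn a true formula into a false one, and it suggests
treating the money endowment as a quantity to be minimized.

For a fixed market and a single budget, the minimum is the value of a finite
shortest-path game. In this paper we let the market grow: \emph{how does the
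least endowment depend on the capacity $M$?} We study markets with one
resource, whose price at each location is a polynomial of degree at most $d$,
with non-negative rational coefficients, in $M$ and in the \emph{shortage}, that
is, the number of missing units. Tasks are \emph{until} formulae without nested
team operators, and one agent of the team has a finite budget. In this setting
the answer has three parts.

\begin{itemize}
\item \emph{A growth law.} On each residue class of a computable modulus, the
least endowment is eventually infinite or equals $\gamma M^{d+1}+O(M^d)$. The
\emph{rate} $\gamma$ is algebraic and can be computed exactly
(Theorem~\ref{thm:growth}). Both teams may consume and produce the resource.

\item \emph{The possible rates.} The rates are exactly the non-negative
elements of an explicit field $\F_d$ (Theorem~\ref{thm:rates}). For linear
prices this is the field of ruler-and-compass constructions. Thus a linear
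market can require about $\sqrt2\,M^2$ or $\cos(2\pi/17)\,M^2$ units of money,
but its rate is never $\sqrt[3]{2}$. Markets with two agents and no production
already give all the rates.

\item \emph{Undecidability of the exact question.} One cannot decide whether
the budget $\beta M^2$ suffices for some $M$, nor whether it suffices for
infinitely many $M$, even with two agents, linear prices and no production
(Theorem~\ref{thm:undec}). The second question becomes decidable as soon as
$\beta$ is not one of the rates.
\end{itemize}

The main technical contribution is the growth law. With production, the
availability moves in both directions under the control of both teams, so the
game cannot be solved by induction on the availability. We proceed by
increasing amounts of money instead, which is possible because \prbatl\ gives
no refunds. The rescaled values turn out to consist of finitely many polynomial
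arcs, each determined by cheaper ones. With linear prices the arcs lie on lines
and on parabolas with vertical axis, and intersecting them takes only square
roots.

\section{Comparison with related work}

Parameters have been studied in resource logics by Alechina, Bulling, Demri and
Logan~\cite{ABDL18}, who compute the endowments under which a formula holds.
Their actions have fixed costs and there is no capacity. Bulling and
Nguyen~\cite{BN15} consider shared resources without an upper bound. Juhl,
Larsen and Raskin~\cite{JLR13} make the upper bounds of an energy game
parametric, again with fixed weights.

The closest result on growth is due to Abdulla et al.~\cite{AAH14}: energy
games with one energy dimension on one-counter automata have semilinear winning
sets. There the counter is unbounded and the weights are constant, so the least
credit is eventually linear on residue classes, with rational slopes. Here the
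counter has a parametric upper bound and the weights depend on both counter and
bound. Our results show that this combination leads to irrational rates and to
an undecidable exact problem. The proof in~\cite{AAH14} rests on the geometry of
simulation between one-counter nets~\cite{HLMT16}, from which we borrow the idea
of testing a slope by means of a finite game.

One-clock priced timed games have piecewise linear value
functions~\cite{BLMR06}, which Hansen, Ibsen-Jensen and Miltersen~\cite{HIM13}
compute by sweeping along the time axis. A clock moves in one direction between
resets, whereas our counter does not. Our sweep along the money axis follows
the order used in the extension of Dijkstra's algorithm to games by Khachiyan
et al.~\cite{KBB08}.

Irrational values are familiar from concurrent stochastic games, and Asadi and
Chatterjee~\cite{AC26} obtain every real algebraic number as the value of an
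absorbing recursive game. Our games involve no randomization, and the degree of
the prices restricts the numbers that occur. Finally, the idea of reducing
Hilbert's tenth problem to a question on one integer, by extracting arbitrary
tuples from it through rounding, appears in Leibman's work on generalized
polynomials~\cite{Lei12}. We have to perform the extraction with minima, maxima
and added quadratic polynomials only.

\section{A formalization: markets of variable capacity}\label{sec:model}

\noindent{\bf Markets.}
We recall the priced game structures of~\cite{DNP13} in the case of one
resource. There are finitely many agents $a_1,a_2,\dots$ and finitely many
locations, among them an initial location $q_0$. At each location every agent
has finitely many actions. Each action has an integer \emph{quantity}, negative
for consumption and positive for production, and every agent always has a
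\emph{do-nothing} action of quantity $0$. The actions chosen by all the agents
determine the next location, and their quantities are added to the
\emph{availability} $m$. The availability starts at the \emph{capacity} $M$ and
must remain in $[0,M]$. We call $s=M-m$ the \emph{shortage}. An agent pays the
current price for each unit it consumes, and production is not refunded.

\begin{definition}
Let $d\ge1$. A \emph{market of degree $d$} is such a structure, with $M$ left
unspecified, together with a polynomial $\rho_q(s,M)$ for each location $q$,
having non-negative rational coefficients and total degree at most $d$. The
price at $q$ is $\lfloor\rho_q(s,M)\rfloor$. The market is \emph{linear} if
$d=1$, and \emph{production-free} if no action has positive quantity.
\end{definition}

\noindent{\bf Tasks and endowments.}
A joint action of a team is \emph{feasible} if adding its total quantity to $m$
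gives a number in $[0,M]$. A strategy of a team maps each finite sequence of
configurations to a feasible joint action. The outcome of a strategy of $A$ and
a strategy of the complementary team is undefined if, at some step, their
combined quantity takes the availability outside $[0,M]$. The formula
$\team{A^{\vec{\$}}}\psi_1\,\mathcal U\,\psi_2$ holds if $A$ has a strategy such
that, against every opponent strategy, the outcome is defined, satisfies
$\psi_1\,\mathcal U\,\psi_2$, and costs each agent of $A$ at most its component
of $\vec{\$}$.

\begin{definition}
A \emph{task} consists of a team $A\ni a_1$ and two Boolean combinations
$\psi_1,\psi_2$ of atomic propositions and comparisons of $m$ with constants.
The \emph{least endowment} $\need(M)$ is the least $b\in\Nat$ such that
$\team{A^{(b,\infty,\dots,\infty)}}\psi_1\,\mathcal U\,\psi_2$ holds initially at
capacity $M$; it is $\infty$ if there is no such $b$. A real number $\gamma$ is
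a \emph{rate} if $\need(M)/M^{d+1}\to\gamma$ along some arithmetic progression.
\end{definition}

\begin{example}\label{ex:golden}
Let $A=\{a_1\}$. First $a_1$ takes as many units as it likes for free, say $x$.
Then $a_2$ assigns it one of two jobs. The first is to buy all the remaining
units, one at a time, at price $2s+1$. The second is to refill the market in
rounds, each of which returns a unit, buys it back at price $M$, and returns it
again. When $a_1$ declares the job done, the goal is reached unless $a_2$
consumes (respectively, produces) one unit, which it can do only if the job is
unfinished. This market is linear, and
\[
\need(M)=\min_{0\le x\le M}\max(M^2-x^2,\;Mx)=\frac{\sqrt5-1}{2}\,M^2+O(M).
\]
Since $\need$ is integer-valued, it does not eventually agree with a polynomial
on any arithmetic progression.
\end{example}

\noindent{\bf The fields $\F_d$.}
Let $\F_d$ be the smallest subfield of $\R$ with the following property: if
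$f\in\Q[x]$ has degree between $1$ and $d+1$, $\xi\in\R$ and $f(\xi)\in\F_d$,
then $\xi\in\F_d$. Its elements are algebraic. The field $\F_1$ is the closure of
$\Q$ under square roots of positive elements, that is, the field of real numbers
constructible by ruler and compass. With the help of a square root, every cubic
equation can be brought to the form $z^3=c$ or $z^3\pm z=c$. Hence $\F_2$ is the
closure of $\Q$ under real roots of quadratics and cubics, the field of real
origami numbers~\cite{Alp00}.

\medskip
\noindent{\bf Games on finite graphs.}
We use two known results on turn-based games between players Min and Max. In a
\emph{shortest-path game}, edges have non-negative costs, and Min pays the total
cost up to a target, or $\infty$ if the target is never reached.

\begin{fact}[\cite{KBB08}]\label{fact:sp}
A finite shortest-path game has a value at every position, and Min has a
positional strategy that is optimal from all positions.
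\end{fact}

From a position of finite value, a play that follows this strategy reaches the
target without repeating a position. At every moment, the cost paid so far plus
the current value is at most the initial value. In particular, changing every
cost by at most $\varepsilon$ (keeping it non-negative) changes the finite values
by at most $\varepsilon$ times the number of positions.

\begin{fact}[positional determinacy of mean-payoff games~\cite{EM79}]\label{fact:mp}
The vertices of a finite game graph with real weights and no dead ends split
into two sets. Min has a positional strategy that keeps plays inside the first
set and makes all cycles there negative. Max has a positional strategy that
keeps plays inside the second set and makes all cycles there non-negative.
\end{fact}

\section{Growth of the least endowment}\label{sec:growth}

We fix a market of degree $d$ and a task. We first turn them into a game whose
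values vary slowly with the shortage. Next we define an operator on piecewise
polynomial functions, whose iterates bound the values from above and whose fixed
points bound them from below. Finally, we show that the iteration reaches a fixed
point in finitely many steps. Throughout, $M$ is sufficiently large, and the
constants in $O(\cdot)$ depend neither on $M$ nor on the position.

\subsection{From markets to strip games}\label{sec:strip}

Consider the shortest-path game with positions $(v,s)$, where $0\le s\le M$ and
$v$ ranges over a finite set $Y$. This set contains the locations, owned by Min,
the pairs $(q,\alpha)$ of a location and a joint action of $A$, owned by Max, and
two sinks: the target $\top$ and a losing sink $\bot$. From $(q,s)$ the play goes
to $\top$ if $\psi_2$ holds, and to $\bot$ if neither $\psi_2$ nor $\psi_1$ holds.
Otherwise Min chooses a feasible $\alpha$ and pays what $a_1$ pays for it. Max
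then chooses a feasible reply, and the play goes to the resulting configuration,
or to $\bot$ if the availability leaves $[0,M]$. Once $\psi_2$ has been reached,
the team can do nothing forever, which is free and keeps the outcome defined. So
the value of $(q_0,0)$ is $\need(M)$.

Divided by $M^d$, the cost of an edge $e$ is $w_e(s/M)+O(1/M)$, where $w_e$ is a
polynomial of degree at most $d$ with non-negative rational coefficients. Let
$\val$ denote the values for the costs $w_e(s/M)$. By Fact~\ref{fact:sp},
\begin{equation}\label{eq:scale}
\need(M)=M^d\,\bigl(\val(q_0,0)+O(1)\bigr).
\end{equation}
Let $W\ge 1$ be an integer exceeding the finite constants in the task and the sum
of the absolute quantities in any step. A move changes $s$ by at most $W$. The
moves and their polynomials are the same, up to translation, for all
$s\in[W,M-W]$. Below this range they depend only on $s$, and above it only on
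$M-s$.

\begin{lemma}\label{lem:period}
One can compute $\ell,P\ge W$ and a constant $c$ such that, whenever
$\ell\le s\le s+P\le M-\ell$, the values $\val(v,s)$ and $\val(v,s+P)$ are both
infinite or differ by at most $c$.
\end{lemma}

\begin{proof}
Let $k=|Y|W+2$, $\ell=3W+k^{2|Y|W}$ and $P=\ell!$. Colour the positions with
$s\le\ell$ as follows. Those of infinite value get one colour. From any other
position, let Min play optimally and let Max choose edges attaining the value,
until the play reaches $\top$ or a position with $s>\ell$. The colour is $\top$
or that position. This uses at most $k$ colours. The play takes at most
$|Y|(\ell+1)$ steps, so finite values of the same colour differ by $O(1)$. Colour
the positions with $s\ge M-\ell$ in the symmetric way.

For $W\le t\le\ell-2W$, record the colours of the positions whose shortage lies
in $[t,t+W)$ or in $[M-\ell+t,M-\ell+t+W)$. Two numbers $t$ and $t+p$, with
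$0<p\le\ell$, have the same record. Let $R$ be the region
$t+W\le s<M-\ell+t$; it contains $[\ell,M-\ell]$. Translation by $p$ maps the
moves from $R$ bijectively onto the moves from $R+p$. It changes their costs by
$O(1/M)$, and it preserves the colours of the positions through which $R$ can be
left. So Min can copy an optimal strategy from either region to the other until
the play reaches $\top$ or leaves the region, and then continue optimally. From
a position of finite value the copied part has length $O(M)$, so the loss is
$O(1)$. This proves the claim for the shift $p$, and $P/p$ applications prove it
for $P$. All the constants involved can be read off from $|Y|$, $W$ and the
polynomials $w_e$.
\end{proof}

Fix the residue of $M$ modulo $P$, and write $M+1-2\ell=P(N+1)+r$ with
$0\le r<P$. For $0\le i\le N$ and $0\le j<P$, regard the position
$(v,\ell+Pi+j)$ as the \emph{state} $(v,j)$ in \emph{column} $i$. Each position
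with $s<\ell$ becomes a further state. It has its original moves in column $0$,
and in any other column it has a single free move to itself, one column to the
left. The positions beyond the last block, named by $v$ and $M-s$, are treated
symmetrically with column $N$. Merge all target states into one state $\top$.
Finally, replace the cost $w_e(s/M)$ by $w_e(i/N)$, which changes finite values
by $O(1)$.

We call the result a \emph{strip game}. It has a finite set $S$ of states and
three finite sets of edges, all independent of $N$: the set $E_0$ is used in
column $0$, the set $E_1$ in column $N$, and the set $E$ elsewhere. An edge $e$
changes the column by $\Delta_e\in\{-1,0,1\}$ and costs $w_e(i/N)$ in column $i$.
The state $\top$ has only a free loop with $\Delta_e=0$. From now on we only use
that each $w_e\in\Q[x]$ has degree at most $d$ and is either zero or positive on
$(0,1)$. Thus the reflection $x\mapsto1-x$ exchanges left and right in all that
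follows.

Compute an integer $K$ such that all finite values are at most $(K-1)N$, and let
$u_N(q,i)$ be the minimum of $KN$ and the value of state $q$ in column $i$. By
Lemma~\ref{lem:period}, we can compute an integer $L\ge1$ such that
\begin{equation}\label{eq:lip}
|u_N(q,i+1)-u_N(q,i)|\le L\qquad(q\in S,\ 0\le i<N).
\end{equation}

By a \emph{cycle} we always mean a simple cycle $C$ of $(S,E)$, and we write
$w_C$ and $\Delta_C$ for the sums over its edges. Inequalities on cycles extend
to plays.

\begin{lemma}\label{lem:walk}
Let $E'\subseteq E$, and let $\mu$ be a Lipschitz function on an interval
$J\subseteq[0,1]$ such that $w_C+\mu\Delta_C\ge0$ on $J$ for every cycle $C$ in
$E'$. Then a play of length $O(N)$ from column $i$ to column $j$, with edges in
$E'$ and columns in $NJ$, costs at least $N\int_{j/N}^{i/N}\mu-O(1)$. If instead
$w_C+\mu\Delta_C\le0$ for these cycles, it costs at most
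$N\int_{j/N}^{i/N}\mu+O(1)$.
\end{lemma}

\begin{proof}
Let $\phi_q(x)$ be the least weight of a possibly empty path from $q$ in $E'$,
for the weights $w_e(x)+\mu(x)\Delta_e$. It is a minimum over simple paths, so it
is Lipschitz in $x$. For an edge $e\in E'$ from $q$ to $p$ we have
$w_e(x)+\mu(x)\Delta_e\ge\phi_q(x)-\phi_p(x)$. Sum these inequalities along the
play. Up to an error $O(1/N)$ per step, the right-hand sides telescope and the
terms $\mu\Delta_e$ add up to $N\int_{i/N}^{j/N}\mu$. For the second claim, use
greatest weights.
\end{proof}

\subsection{An operator on profiles}

\noindent{\bf Curves and profiles.}
A \emph{slope} is one of the finitely many polynomials $0$, $\pm L$ and
$\pm w_C/|\Delta_C|$, where $\Delta_C\neq0$. Each slope has constant sign on
$(0,1)$. Let $X$ be the finite set consisting of $0$, $1$ and the points of
$(0,1)$ at which two distinct slopes agree. The components of $[0,1]\setminus X$
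are called \emph{zones}. On a zone the slopes are linearly ordered.

A \emph{curve} is a polynomial whose derivative is a slope; we identify it with
its graph. Let $\mathcal K$ be the set of continuous functions on $[0,1]$ made of
finitely many arcs of curves with constant term in $\F_d$. By the definition of
$\F_d$, two distinct such curves meet only at abscissae in $\F_d$. The set
$\mathcal K$ is closed under pointwise minimum and maximum. A \emph{profile} is a
family $V=(V_q)_{q\in S}$ in $\mathcal K$ with $0\le V_q\le K$ and $V_\top=0$.
For $D\subseteq S$ we put $V_D=\max_{q\in D}V_q$, with $V_\emptyset=0$. We write
$V\wedge b$ for the family $(\min(V_q,b))_{q\in S}$.

\medskip
\noindent{\bf Plans.}
Let $\tau$ be a positional strategy of one player on a set $D\subseteq S$, in the
graph $(S,E)$. The \emph{$\tau$-edges} are the edges from $D$ that $\tau$ chooses
or that belong to the other player. A \emph{$\tau$-cycle} is a cycle of
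$\tau$-edges, and an \emph{exit} is a state outside $D$ entered by a $\tau$-edge.

A \emph{left plan} is a non-empty set $D$ with a positional strategy $\tau$ of Min
on $D$ such that every $\tau$-cycle has $\Delta_C<0$. Let $B$ be its set of
exits, and let $\lambda_\tau$ be the pointwise maximum of $0$ and the slopes
$w_C/|\Delta_C|$ of its $\tau$-cycles. Define
\[
R_\tau V(x)=\min_{0\le y\le x}\ \max\Bigl(V_{D\cup B}(y)+\int_y^x\lambda_\tau,\ \
\max_{y\le z\le x}\Bigl(V_B(z)+\int_z^x\lambda_\tau\Bigr)\Bigr).
\]
Intuitively, Min drives the play from $x$ to a point $y$ of her choice, and Max
may take an exit on the way. \emph{Right plans} and their operators are defined
by reflection.

Let $\opt$ stand for $\min$ at states of Min and for $\max$ at states of Max. We
define $(TV)_q(x)$ as the least of $V_q(x)$ and the following numbers:
\begin{itemize}
\item[(T1)] $\opt\{V_p(x): q\to p\text{ in }E\}$;
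\item[(T2)] $\opt\{V_p(0): q\to p\text{ in }E_0\}+Lx$ \ and \
$\opt\{V_p(1): q\to p\text{ in }E_1\}+L(1-x)$;
\item[(T3)] $R_\tau V(x)$, for every left or right plan $(D,\tau)$ with $q\in D$.
\end{itemize}
These rules only take minima and maxima and add non-negative numbers. Therefore
\begin{equation}\label{eq:causal}
T(V\wedge b)=(TV)\wedge b\qquad(b\ge0).
\end{equation}
Let $V^0_\top=0$, let $V^0_q=K$ for $q\ne\top$, and let $V^{k+1}=TV^k$.

\begin{lemma}\label{lem:upper}
Each $V^k$ is a profile and can be computed from $k$. For each fixed $k$ we have
$u_N(q,i)\le N\,V^k_q(i/N)+O(1)$.
\end{lemma}

\begin{proof}
Both claims hold for $V^0$. Assume them for $V=V^k$.

Rules (T1) and (T2) give functions in $\mathcal K$. For a left plan, put
$\Lambda(x)=\int_0^x\lambda_\tau$, which is in $\mathcal K$, and put
$f=V_{D\cup B}-\Lambda$, $g=V_B-\Lambda$ and $h=R_\tau V-\Lambda$. Then
$g\le h\le f$ and $h(0)=f(0)$. Cut $[0,1]$ at the points of $X$ and at the
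breakpoints of $V_{D\cup B}$ and $V_B$. All these points lie in $\F_d$, and $f$ and
$g$ are monotone on each piece $[a,a']$. For $x$ in this piece, the choices
$y\le a$ contribute $\max(h(a),g(x))$ to the minimum defining $h(x)$, and the
choices $y\ge a$ contribute $\max(g(x),\min(f(a),f(x)))$. Hence
\[
R_\tau V=\max\bigl(V_B,\ \min(h(a)+\Lambda,\ V_{D\cup B})\bigr)
\quad\text{on }[a,a'].
\]
By induction on the pieces, $h(a)\in\F_d$ and $R_\tau V\in\mathcal K$. All these
operations are effective on real algebraic numbers. So $TV$ is a computable
profile.

The bounds given by (T1) and (T2) follow by making one move and
using~\eqref{eq:lip}; for (T1) in columns $0$ and $N$, pass first to the
neighbouring column. For a left plan, let $x=i/N$, let $y$ attain the minimum in
$R_\tau V(x)$, and put $j=\lceil yN\rceil$ and $i'=\min(i,N-|S|-1)$. If
$i'\le j$, then $x-y=O(1/N)$ and the bound for $V$ suffices. Otherwise let Min
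follow $\tau$ from $(q,i')$ until the play leaves $D$ or reaches column $j$. A walk
of $\tau$-edges inside $D$ decomposes into a simple path and cycles of negative
displacement. So the play never reaches column $N$, and it stops after $O(N)$
steps at some $(p,j')$ with $j\le j'\le i'+|S|$. Put $z=\min(j'/N,x)\in[y,x]$. We
have $w_C+\lambda_\tau\Delta_C\le0$ for all $\tau$-cycles, so by
Lemma~\ref{lem:walk} the cost paid plus $u_N(p,j')$ is at most
$N\int_z^x\lambda_\tau+NV_p(z)+O(1)$. Either $p\in B$, or $p\in D$ and
$z=y+O(1/N)$. In both cases this is at most $N\,R_\tau V(x)+O(1)$, and
\eqref{eq:lip} transfers the bound from column $i'$ to column $i$.
\end{proof}

\noindent{\bf Fixed points.}
To obtain strategies for Max we use the following \emph{slope test}. Suppose that
the states outside a set $D$ are divided into \emph{lower} and \emph{upper} ones,
and let $x\in(0,1)$ and $\nu>0$. Give each edge from $D$ the weight
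$w_e(x)+\nu\Delta_e$, and turn the lower and upper states into sinks with loops of
weight $-1$ and $+1$, respectively. Fact~\ref{fact:mp} splits $D$ into two sets.
\begin{itemize}
\item On $D^+$, Max has a strategy $\sigma$ whose exits are all upper and whose
cycles satisfy $w_C(x)+\nu\Delta_C\ge0$.
\item On $D^-$, Min has a strategy $\tau$ whose exits are all lower and whose
cycles satisfy $w_C(x)+\nu\Delta_C<0$. If $D^-\ne\emptyset$, this is a left plan
with $\lambda_\tau(x)<\nu$, because $w_C\ge0$.
\end{itemize}

In the next two lemmas, $V$ is a profile truncated at some real level $b\ge0$, and
$TV=V$. An open interval inside a zone is \emph{regular} if on it each $V_q$
follows a single curve, and any two of these curves coincide or do not meet. Over
a regular interval, the states that follow the same curve form a \emph{class}, and
the classes are ordered by height.

\begin{lemma}\label{lem:class}
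Let $D$ be a class of slope $\mu$ over a regular interval. Max has a positional
strategy $\sigma$ on $D$ whose exits lie in higher classes, and whose cycles
satisfy $w_C+\mu\Delta_C\ge0$ on the whole zone.
\end{lemma}

\begin{proof}
If $\mu=0$, the condition on cycles is void. By (T1), no edge of Min leads to a
lower class, and every state of Max has an edge that does not.

Otherwise we may assume $\mu>0$. Apply the slope test to $D$ at a point $x$ of the
interval, with $\nu=\mu(x)$ and with lower and upper states given by height. If
$D^-\neq\emptyset$, take $y$ slightly smaller than $x$ in the definition of
$R_\tau V(x)$. Since $\lambda_\tau(x)<\mu(x)$ and the exits are strictly lower, we
get $R_\tau V(x)<V_D(x)$, contradicting $TV=V$. So $D^+=D$. The inequality on
cycles extends from $x$ to the zone: it is trivial if $\Delta_C=0$, and otherwise
it compares the two slopes $\mu$ and $-w_C/\Delta_C$.
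\end{proof}

\begin{lemma}\label{lem:lower}
We have $u_N(q,i)\ge N\,V_q(i/N)-O(1)$.
\end{lemma}

\begin{proof}
Cover all but finitely many points of $[0,1]$ by finitely many disjoint regular
intervals. Call column $i$ \emph{ordinary} if $[(i-1)/N,(i+1)/N]$ lies in one of
them, and \emph{exceptional} otherwise. There are $O(1)$ exceptional columns. In
ordinary columns Max follows Lemma~\ref{lem:class}. In an exceptional column $i$
he chooses a successor $p$ maximizing $V_p(i/N)$. By (T1) and (T2), every move
from a state $q$ in such a column then leads to a state $p$ with
$V_p(i/N)\ge V_q(i/N)$.

Since $V\le K$, we may assume that the initial value is finite. Let Min play
optimally. No position is repeated, so the play has length $O(N)$ and makes $O(1)$
moves from exceptional columns. Between these moves it stays over one regular
interval and changes class fewer than $|S|$ times, always upwards. Each of the
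$O(1)$ moves just mentioned lowers the quantity $NV_q(i/N)$ by at most $O(1)$. The
rest of the play consists of $O(1)$ stretches, each inside one class. By
Lemma~\ref{lem:walk}, the cost of a stretch is at least the decrease of this
quantity, minus $O(1)$. The play ends in $\top$, where the quantity is $0$.
\end{proof}

\subsection{Termination of the iteration}

Call a level $b\in[0,K]$ \emph{settled} if $V^k\wedge b=V^{k+1}\wedge b$ for some
$k$. In that case \eqref{eq:causal} shows that $V^k\wedge b$ is a fixed point of
$T$ and that $V^j\wedge b=V^k\wedge b$ for all $j\ge k$. Lemmas~\ref{lem:upper}
and~\ref{lem:lower} then give
\begin{equation}\label{eq:settled}
\min\bigl(u_N(q,i),\,bN\bigr)=N\min\bigl(V^k_q(i/N),\,b\bigr)+O(1).
\end{equation}
The settled levels form an interval containing $0$. The next two lemmas show that
this interval is $[0,K]$.

\begin{lemma}\label{lem:open}
If $b<K$ is settled, so is some $b'>b$.
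\end{lemma}

\begin{proof}
Let $k_0$ witness that $b$ is settled, and consider $k\ge k_0$. The sets
$\{V^k_q<b\}$ do not depend on $k$. The sets $Z^k_q=\{V^k_q\le b\}$ are finite
unions of closed intervals and increase with $k$. Let $X'$ consist of $0$, $1$ and
the endpoints of all the sets $Z^{k_0}_q$. We show by induction that all the sets
$Z^k_q$ have their endpoints in $X'$.

The set $Z_q^{k+1}$ is the union of $Z^k_q$ and the sets on which the rules give at
most $b$. Rule (T1) contributes a union or an intersection of sets $Z^k_p$. A left
plan with $\lambda_\tau=0$ contributes the points $x$ for which some
$y\le x$ lies in $\bigcap_{p\in D\cup B}Z^k_p$ and
$[y,x]\subseteq\bigcap_{p\in B}Z^k_p$. These sets have their endpoints in $X'$.
For any other left plan, $\lambda_\tau>0$ on $(0,1)$. Suppose that
$R_\tau V^k(x)\le b$, with the minimum attained at $y$. If $y=x$, then
$x\in Z^k_q$. If $y<x$, then $R_\tau V^k<b$ on $[y,x)$. Hence $V^{k+1}_q<b$ and so
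$V^k_q<b$ there, and $x\in Z^k_q$ by continuity. Such a plan therefore adds
nothing. Right plans are symmetric, and the same argument shows that (T2) can add
only the points $0$ and $1$.

It follows that $Z^k_q$ is eventually a constant set $Z_q$, on which $V^k_q$ no
longer changes. On either side of an endpoint of $Z_q$, the function $V^k_q$
starts along one of the finitely many curves through a fixed point. Since $V^k_q$
is non-increasing in $k$, this curve is eventually constant too. So for some $k$
and all $q$, the functions $V^k_q$ and $V^{k+1}_q$ agree on a neighbourhood of
$Z_q$. By compactness, there is $b'\in(b,K]$ such that
$V^k_q\ge V^{k+1}_q\ge b'$ outside these neighbourhoods.
\end{proof}

It remains to rule out that infinitely many changes accumulate below a level.

\begin{lemma}\label{lem:closed}
If $0<b^*\le K$ and every $b<b^*$ is settled, then $b^*$ is settled.
\end{lemma}

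\begin{proof}
Let $U=(\lim_kV^k)\wedge b^*$. For each $b<b^*$, the family $U\wedge b$ is a
truncated profile, is fixed by $T$, and describes the game as
in~\eqref{eq:settled}. In particular, $U$ is continuous. The \emph{picture} is the
union of the graphs of the functions $U_q$ strictly below height $b^*$. Below any
smaller height it consists of finitely many arcs.

\smallskip
\emph{Step 1: a consequence of optimality.} Let $x\in(0,1)$, $h<b^*$ and $\nu>0$.
Let $D\ne\emptyset$ be a set of states $q$ such that $U_q(x)=h$ and $U_q$ has
positive right derivative at $x$. Suppose that Max has a positional strategy
$\sigma$ on $D$ whose exits $p$ satisfy $U_p(x)>h$, and whose cycles satisfy
$w_C+\nu\Delta_C\ge0$ near $x$. We claim that \emph{some $U_q$ with $q\in D$ has
left derivative at least $\nu$ at $x$}.

Suppose not. Choose $\delta>0$ small, and then $h'\in(h,b^*)$ close to $h$, so
that
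\[
U_q(x-\delta)+\nu\delta\ge h',\qquad U_q(x+\delta)\ge h',\qquad
U_p\ge h'\ \text{ on }[x-\delta,x+\delta]
\]
for all $q\in D$ and all exits $p$. Take $q\in D$. By~\eqref{eq:settled}, the
position $(q,\lfloor xN\rfloor)$ has the finite value $hN+O(1)$. Let Min play
optimally from it, and let Max follow $\sigma$ until the play leaves $D$ or reaches
the first or last column in $[(x-\delta)N,(x+\delta)N]$. Since $\top\notin D$, this
happens within $O(N)$ steps. If the play reaches the first column, it has cost at
least $\nu\delta N-O(1)$ by Lemma~\ref{lem:walk}. So in all three cases the cost
paid plus the remaining value is at least $h'N-O(1)$, a contradiction.

\smallskip
\emph{Step 2: rising arcs extend backwards.} We claim that \emph{if an arc of
slope $\lambda>0$ leaves a point $(x,h)$ of the picture to the right, and
$x\notin X$, then an arc of slope at least $\lambda$ arrives at $(x,h)$ from the
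left}.

We may assume that $\lambda$ is the largest slope leaving the point to the right.
Apply Lemma~\ref{lem:class} to $U\wedge b$, with $h<b<b^*$, and to the class $D$ of
this arc just to the right of $x$. By the maximality of $\lambda$, the states $p$ of
higher classes satisfy $U_p(x)>h$. As $w_C\ge0$, the cycles of the resulting
strategy satisfy $w_C+\nu\Delta_C\ge0$ near $x$ for every $\nu\in(0,\lambda(x))$.
Now apply Step~1 and let $\nu$ tend to $\lambda(x)$.

\smallskip
\emph{Step 3: the picture has finitely many arcs.} Fix a zone $I$, and call a
curve \emph{used} if the picture contains an arc of it over $I$. Two distinct
curves meet at most once over $I$.

Let $\Gamma$ be a curve of positive slope such that only finitely many steeper
curves are used. Then for each $q$ the set
$\{x\in I:U_q(x)=\Gamma(x)<b^*\}$ has finitely many components. To see this, cut
the interval $\{x\in I:\Gamma(x)<b^*\}$ at the points where $\Gamma$ meets a
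steeper used curve. On each remaining open interval, $U_q-\Gamma$ is
non-increasing near each of its zeros. So it cannot become positive just after a
zero, nor be negative just before one, and its zeros there form an interval. We
call the finitely many endpoints of these components, for all $q$, the
\emph{contacts} of $\Gamma$.

We now show, by downward induction on the slope $\lambda>0$, that finitely many
curves of slope $\lambda$ are used. Start from an arc of such a curve, and follow
the curve to the left while it remains in the picture. The height decreases, so
only finitely many arcs are involved. If we reach the left end $z$ of $I$, the
curve passes through one of the points $(z,U_q(z))$. Otherwise we stop at a point
over $I$ from which some $U_q$ leaves to the right along the curve, while no arc
of the curve arrives from the left. By Step~2, this point lies on a steeper used
curve $\Gamma$. Since $U_q$ leaves $\Gamma$ there, it lies over a contact of
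$\Gamma$. By the induction hypothesis there are finitely many such points, and a
curve is determined by its slope and one point.

By reflection, the same holds for negative slopes. So over $I$ each $U_q$ has
finitely many non-horizontal arcs. Between them it is continuous, and locally
constant wherever it is below $b^*$, hence constant. There are finitely many zones,
and the claim follows.

\smallskip
\emph{Step 4: the last arcs are reached in finitely many iterations.} By Step~3,
there is $b\in(0,b^*)$ such that the band of heights $[b,b^*)$ contains no
breakpoint of any $U_q$, no horizontal arc, no meeting point of arcs of distinct
curves, and no point of the picture over $X$. In this band the picture consists of
disjoint strictly monotone arcs, each running from height $b$ towards height $b^*$
inside one zone. Along such an arc, the set $D$ of states on it is constant, and so
are the sets of states below and above it.

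Let $\Gamma$ be one of these arcs, of slope $\lambda>0$; negative slopes are
symmetric. Take an interior abscissa $x$ of the arc, and $\nu>\lambda(x)$ such that
no slope has its value at $x$ in $(\lambda(x),\nu]$. Apply the slope test to $D$.
For cycles with $\Delta_C\neq0$, the number $w_C(x)+\nu\Delta_C$ is not zero, so
the inequalities for $D^+$ hold near $x$. If $D^+$ were non-empty, Step~1 would
give $\lambda(x)\ge\nu$. Hence $D^-=D$. We obtain a left plan $(D,\tau)$ whose exits
lie below $\Gamma$ and, by the choice of $\nu$, with $\lambda_\tau\le\lambda$ on the
zone.

Since some level above $b$ is settled, there is $k$ such that $V^k_q(x)=U_q(x)$
whenever $U_q(x)\le b$. Let the \emph{rank} of $(q,x)$ be the number of states $p$
with $U_p(x)\le U_q(x)$. We show by induction on $j$ that
$V^{k+j}_q(x)\le U_q(x)$ whenever $U_q(x)<b^*$ and $(q,x)$ has rank at most $j$.
For $j=0$ there is nothing to prove. For $j\ge1$, we only have to consider a point
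$(x,U_q(x))$ on an arc $\Gamma$ as above. Let $(y,b)$ be the lower end of $\Gamma$.
Then $V^{k+j-1}_D(y)\le b$. The exits of the plan have rank less than $j$ at all
points of $[y,x]$, so $V^{k+j-1}_B\le\Gamma$ on $[y,x]$. As
$\lambda_\tau\le\Gamma'$, we get $R_\tau V^{k+j-1}(x)\le\Gamma(x)=U_q(x)$.

Thus $V^j\wedge b^*=U$ for all $j\ge k+|S|$, and $b^*$ is settled.
\end{proof}

By Lemma~\ref{lem:closed} the supremum of the settled levels is settled, and by
Lemma~\ref{lem:open} it equals $K$. So we can compute $V^0,V^1,\dots$ until two
consecutive profiles coincide. The last profile $V$ satisfies
$u_N(q,i)=NV_q(i/N)+O(1)$. Let $q$ be the state that represents the initial position
$(q_0,0)$. Finite values are at most $(K-1)N$. Hence the initial value is eventually
infinite if $V_q(0)>K-1$, and it equals $NV_q(0)+O(1)$ otherwise. Since
$N=M/P+O(1)$, equation~\eqref{eq:scale} gives the following result, with
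$\gamma=V_q(0)/P$.

\begin{theorem}\label{thm:growth}
Given a market of degree $d$ and a task, as defined in Section~\ref{sec:model}, one
can compute $P\ge1$ such that, on each residue class of $M$ modulo $P$, either
$\need(M)=\infty$ for all large $M$, or
\[
\need(M)=\gamma M^{d+1}+O(M^d)\qquad(M\to\infty)
\]
for some $\gamma\in\F_d$. One can decide which case holds and compute the algebraic
number $\gamma$.
\end{theorem}

\section{Lower bounds for production-free markets}\label{sec:lower}

We now show that the error term in Theorem~\ref{thm:growth} hides an undecidable
problem, and that the field $\F_d$ cannot be replaced by a smaller one. Both results
come from one encoding. It uses two agents, no production, and the task of reaching
a goal location with the team $\{a_1\}$.

\subsection{Encoding of min-max terms}

Fix $d\ge1$. A \emph{term} denotes a function of an integer $n\ge1$. The only term
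of depth $0$ is $0$. A term of depth $k+1$ has the form
\[
t(n)=\min_{x\in\{0,\dots,2n\}}\ \max_{j}\ \bigl(f_j(x,n)+t_j(n)\bigr),
\]
where $j$ ranges over a finite non-empty set, the $t_j$ are terms of depth $k$, and
the $f_j\in\Q[x,n]$ have total degree at most $d+1$. The \emph{norm} $\|t\|$ is the
largest absolute value of a coefficient occurring anywhere in $t$, and $t$ is
\emph{integral} if all these coefficients are integers. The depth can be increased
by using $f_j=0$, so we combine terms of different depths freely. Terms are closed
under maxima, under multiplication by positive rationals, and under addition of
polynomials in $n$ of degree at most $d+1$. For a rational $H\ge0$, let
\[
\base(M)=H\sum_{s=0}^{M-1}(2s+M+1)^d .
\]

\begin{lemma}\label{lem:encode}
There is a computable constant $c_{k,d}$ with the following property. Given a term
$t$ of depth $k$ and a rational $H\ge c_{k,d}\|t\|$, one can construct a
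production-free market of degree $d$ with two agents such that
\[
|\need(M)-\base(M)-t(n)|\le M\qquad\text{for }M=(2k+1)n,\ n\ge1,
\]
and $\need(M)=\infty$ for all other $M$. The difference is $0$ if $t$ is integral
and $H$ is an integer. A successful strategy of $a_1$ always buys all $M$ units.
\end{lemma}

\begin{proof}
\emph{The moves.} There are phases $0,\dots,k+1$. In each phase $a_1$ buys units one
at a time, and it ends the phase by doing nothing. Let $s_i$ be the shortage at the
start of phase $i$. At the start of each of the phases $1,\dots,k$, agent $a_2$
makes one of finitely many choices, of quantity $0$, which is stored in the
location. The location also counts the purchases modulo $2k+1$. In phase $k+1$,
agent $a_1$ must buy at least one unit, or else the play enters a losing sink. After
this phase, $a_2$ may consume one unit, if there is one, and send the play to the
losing sink. If $a_2$ does nothing, the play goes to the goal when the count is $0$,
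and to the losing sink otherwise. So $a_1$ can succeed only if $M=(2k+1)n$ with
$n\ge1$, and only by buying everything.

\emph{The choices of $a_2$.} These choices trace a branch of $t$. Let $\Lambda n^d$
bound the derivatives $|\partial f/\partial x|$ of all polynomials of $t$, for
$|x|\le M$ and $n\ge1$. At the start of phase $i\le k$, agent $a_2$ chooses an index
$j$ of the current subterm and one of three penalties. This defines a polynomial in
$s$ and $n$:
\[
g_i(s)=f_j(x,n)+\pi,\qquad x=s-2(i-1)n,\qquad
\pi\in\{\,0,\ -\Lambda n^dx,\ \Lambda n^d(x-2n)\,\}.
\]
Put $G_i=g_1+\dots+g_i$, with $G_0=0$. Let $\Theta\ge0$ be at least the coefficient
of $n^{d+1}$ in $G_k((2k+1)n)$ for every sequence of choices. For each such sequence,
define
\[
g_{k+1}(s)=\theta\,n^{d-1}(s-2kn)^2,
\]
where $\theta\ge0$ is chosen so that $G_{k+1}(M)=\Theta n^{d+1}+r(n)$ with
$\deg r\le d$. We can take $\Lambda$ and $\Theta/(2k+1)$ to be $\|t\|$ times integers
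that depend only on $k$ and $d$.

\emph{The prices.} In phase $i$ the price polynomial is
\[
H(2s+M+1)^d+\frac{\Theta\,n^d}{2k+1}-\bigl(G_i(s+1)-G_i(s)\bigr),
\qquad\text{where }n=\frac{M}{2k+1}.
\]
The first unit of phase $k+1$ costs an additional $r(n)$. These polynomials in $s$
and $M$ have degree at most $d$. The first summand gives every monomial of degree at
most $d$ a coefficient at least $H$, and the other summands contribute at most
$c_{k,d}\|t\|$ in absolute value, for a suitable computable $c_{k,d}$. So all
coefficients are non-negative. Rounding the prices changes the total by at most $M$,
and it changes nothing in the integral case. Without rounding, the sum telescopes,
and buying everything costs
\[
\base(M)+\Theta n^{d+1}+r(n)-G_{k+1}(M)+\sum_{i=1}^{k+1}g_i(s_i)
=\base(M)+\sum_{i=1}^{k+1}g_i(s_i).
\]

\emph{The value.} Agent $a_1$ can choose $s_i=2(i-1)n+x_i$, where
$x_i\in\{0,\dots,2n\}$ is optimal in the current subterm, and then $s_{k+1}=2kn$.
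This sequence is non-decreasing, all penalties are at most $0$, and
$g_{k+1}(s_{k+1})=0$. So the last sum is at most $t(n)$. Conversely, given any $s_i$,
let $x_i$ be the point of $\{0,\dots,2n\}$ nearest to $s_i-2(i-1)n$. Agent $a_2$
chooses the best index $j$ against $x_i$ and the largest penalty. By the choice of
$\Lambda$, we have $g_i(s_i)\ge f_j(x_i,n)$. Since $g_{k+1}\ge0$, the sum is at least
$t(n)$.
\end{proof}

\subsection{A reduction from Hilbert's tenth problem}

Let $d=1$. It is undecidable whether a polynomial equation with integer coefficients
has a solution in $\Nat$~\cite{Mat93}. By introducing auxiliary variables and using
$(y+z)^2=y^2+2yz+z^2$, we may assume that we are given a finite system of equations
of the forms
\[
y_i=1,\qquad y_i=y_j+y_l,\qquad y_i=y_j^2
\]
in unknowns $y_1,\dots,y_h$. We build an integral term that reads a candidate solution
off the single number $n$ and checks it.

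\medskip
\noindent{\bf Registers.}
A \emph{register} is a function $a(n)\in\Nat$ such that both $a$ and $-a$ are given by
integral terms. The functions $1$ and $n$ are registers. Let $\delta(a)$ be the
distance from $a$ to the nearest square. If $a\le n$ is a register, so are
$\lfloor\sqrt a\rfloor$ and $\delta(a)$, because
\begin{align*}
\lfloor\sqrt a\rfloor&=\min_x\max(x,\ a-x^2-x), &
\delta(a)&=\min_x\max(a-x^2,\ x^2-a),\\
-\lfloor\sqrt a\rfloor&=\min_x\max(-x,\ x^2-x-a), &
-\delta(a)&=\min_x\max(x^2-a,\ a-(x+1)^2).
\end{align*}
The formula for $\delta(a)$ is its definition. In the other three, the choice
$x=r:=\lfloor\sqrt a\rfloor$ gives the stated value, since $r^2\le a\le r^2+2r$. No
other choice is better. Indeed, $x<r$ gives $a-x^2-x\ge r$, $-x>-r$ and
$a-(x+1)^2\ge0$, while $x>r$ gives $x^2-x-a\ge-r$ and $x^2-a>0$.

The sum of two registers $a,a'\le n$ is a register as well. We have
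\[
a+a'=\min_x\max(2a+x-n,\ 2a'-x+n),
\]
with the minimum attained at $x=n+a'-a$, and the same identity holds for $-a$ and
$-a'$.

\medskip
\noindent{\bf Encoding of the unknowns.}
Define registers $z_0=n$, $z_i=\lfloor\sqrt{z_{i-1}}\rfloor$ and
$y_i=\delta(z_{i-1})$ for $1\le i\le h$. They are all at most $n$. Every tuple
$(b_1,\dots,b_h)\in\Nat^h$ equals $(y_1(n),\dots,y_h(n))$ for infinitely many $n$. To
obtain one, take any $z_h>\max_ib_i$ and put $z_{i-1}=z_i^2+b_i$ for $i=h,\dots,1$.

\medskip
\noindent{\bf Encoding of the equations.}
To an equation $y_i=a$, where $a$ is $1$ or $y_j+y_l$, and to an equation
$y_i=y_j^2$, we associate respectively the integral terms
\[
\min_x\max\bigl(|x-y_i|,\ |x-a|\bigr)\qquad\text{and}\qquad
\min_x\max\bigl(|x-y_j|,\ |x^2-y_i|\bigr).
\]
Each is non-negative and vanishes exactly when its equation holds. Let $t$ be the
maximum of all these terms. If the system is solvable, then $t(n)=0$ for infinitely
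many $n$. Otherwise $t(n)\ge1$ for all $n$. Apply Lemma~\ref{lem:encode} with an
integer $H$. For $d=1$ we have $\base(M)=2HM^2$, so $\need(M)=2HM^2+t(n)$ whenever
$\need(M)$ is finite. Taking $\beta=2H$, we obtain the following.

\begin{theorem}\label{thm:undec}
Given a linear production-free market with two agents, a reachability task for the
team $\{a_1\}$, and $\beta\in\Nat$, it is undecidable whether
$\need(M)\le\beta M^2$ for some $M$. It is also undecidable whether this holds for
infinitely many $M$.
\end{theorem}

If $\beta$ is not a rate, then $\need(M)\le\beta M^2$ holds for infinitely many $M$
exactly when some rate is smaller than $\beta$, and Theorem~\ref{thm:growth} decides
this. So the second problem is undecidable only because of ties.

\subsection{Realization of the rates}

Let $d\ge1$ be arbitrary. In this subsection all polynomials in a term are homogeneous
of degree $d+1$. By induction on the depth, $t(n)/n^{d+1}$ then converges to a number
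$\bar t$. It is given by the same expression as $t$, with $x$ ranging over the real
interval $[0,2]$ and with the polynomials $f_j(x,1)$. These are arbitrary rational
polynomials of degree at most $d+1$, and we describe terms by them. For a fixed depth,
$|\bar t|=O(\|t\|)$.

The encoding adds to $\bar t$ a rational offset that is proportional to $H$. To reach
small rates we therefore need terms of small norm. Call a real number $a$
\emph{cheap} if there is a depth $k$ at which terms of arbitrarily small norm satisfy
$\bar t\in a+\Q$. Adding a rational constant to such a term shows the following.
\begin{itemize}
\item[$(*)$] For every $r\in\Q$ and $\varepsilon>0$, some term of depth $k+1$ and norm
at most $|a-r|+\varepsilon$ satisfies $\bar t=a-r$.
\end{itemize}

\begin{lemma}\label{lem:cheap}
Every element of $\F_d$ is cheap.
\end{lemma}

\begin{proof}
Let $F$ be the set of real algebraic numbers $a$ such that $a$ and $-a$ are cheap.
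Rationals are cheap, and so are positive rational multiples of cheap numbers. Averages
of cheap numbers are cheap, because
\[
\frac{\bar t_1+\bar t_2}{2}=\min_{0\le x\le2}
\max\bigl(\bar t_1+\eta(x-1),\ \bar t_2-\eta(x-1)\bigr)
\]
for every rational $\eta\ge|\bar t_1-\bar t_2|/2$. Hence $F$ is a vector space over
$\Q$ that contains $\Q$.

Let $f,g\in\Q[x]$ have degree at most $d+1$, and let $\xi$ be real, with
$f(\xi)=a\in F$ and $f'(\xi)\ne0$. We claim that $g(\xi)\in F$. Choose a rational
$\kappa>0$ such that $|g(y)-g(\xi)|\le\kappa|f(y)-a|$ for $y$ near $\xi$. For a small
rational $\eta>0$, take a rational $y_0$ with $\xi\in[y_0,y_0+2\eta]$, and write
$y=y_0+\eta x$. The function $g(y)+\kappa|f(y)-a|$ attains its minimum on this interval
at $\xi$. Therefore
\[
g(\xi)-g(y_0)=\min_{0\le x\le2}\ \max_{\epsilon=\pm1}
\Bigl(\bigl[g(y)-g(y_0)+\epsilon\kappa\,(f(y)-f(y_0))\bigr]
-\epsilon\kappa\,(a-f(y_0))\Bigr).
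\]
The expression in square brackets is a rational polynomial in $x$ with coefficients
$O(\eta)$. The two numbers $-\epsilon\kappa(a-f(y_0))$ are $O(\eta)$, so by $(*)$ they
are the limits of terms of norm $O(\eta)$ whose depth does not depend on $\eta$. Thus
$g(\xi)$ is cheap. The same applies to $-g$, and $g(\xi)$ is algebraic, which proves
the claim.

Taking $f=x$ and $g=x^2$ shows that $F$ is closed under squares, hence under products.
A ring of algebraic numbers containing $\Q$ is a field. Now let $f\in\Q[x]$ have degree
between $1$ and $d+1$, and let $f(\xi)\in F$. If $f'(\xi)\neq0$, the claim with $g=x$
gives $\xi\in F$. If $f'(\xi)=0$, then $\xi$ is algebraic of degree at most $d$, and we
apply the claim to its minimal polynomial instead. So $F$ has the defining property of
$\F_d$, and $\F_d\subseteq F$.
\end{proof}

Let $\gamma\in\F_d$ be positive. By Lemma~\ref{lem:cheap}, there are terms of a fixed
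depth $k$ and arbitrarily small norm with $\bar t\in\gamma+\Q$. Apply
Lemma~\ref{lem:encode} with $H=c_{k,d}\|t\|$, taking $c_{k,d}$ to be an integer. Along
the multiples of $2k+1$, the resulting market has the rate
\[
\gamma'=\bar t+H\int_0^1(2x+1)^d\,dx\ \in\ \gamma+\Q .
\]
If the norm is small enough, then $\gamma'<\gamma$. Add $(\gamma-\gamma')M^d$ to every
price polynomial. Since $a_1$ has to buy all $M$ units, the rate becomes $\gamma$. The
rate $0$ is obtained with zero prices. Together with Theorem~\ref{thm:growth}, this
proves the following.

\begin{theorem}\label{thm:rates}
For every $d\ge1$, the rates of markets of degree $d$, over all tasks as defined in
Section~\ref{sec:model}, are exactly the non-negative elements of $\F_d$. Each of them
is the rate of a reachability task in a production-free market with two agents.
\end{theorem}

\begin{corollary}
A non-negative real number is a rate of a linear market if and only if it is
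constructible by ruler and compass. It is a rate of a market of degree $2$ if and only
if it is an origami number. It is a rate of a market of some degree if and only if it
is algebraic.
\end{corollary}

\section{Discussion}

For one resource, one finite budget and polynomial shortage prices, we have determined
the leading term of the least endowment of an \emph{until} task, and we have shown that
exact comparison with a quadratic budget is undecidable. Production makes the proof of
Theorem~\ref{thm:growth} harder, but by Theorem~\ref{thm:rates} it creates no new rates.
The set of rates depends only on the degree of the prices.

Several questions remain. Our termination proof gives no useful bound on the number of
iterations, so the complexity of computing a rate is open. The encoding of
Section~\ref{sec:lower} uses different price polynomials at different locations, and we
do not know whether Theorem~\ref{thm:undec} holds when all locations share one. We have
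not treated the operator $\Box$, for which infinite plays of finite cost favour the
team, nor nested team operators, nor teams with several finite budgets.

Finally, the absence of refunds enters the proof through~\eqref{eq:causal}: a value
depends only on values that are not larger. If agents could sell units back to the
market, two arcs could determine each other, and their positions would be given by a
system of equations. It would be interesting to know whether linear prices can then
produce the rate $\sqrt[3]{2}$.

\end{document}
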